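# On the Least Noise Variance of Best Bases Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krim and Pesquet showed that, in Gaussian white noise, the cost difference between a node of a wavelet packet tree and its two children is asymptotically normal, with a variance that depends on the filter. We determine how small this variance can be. Among orthonormal wavelets with at most $L$ taps and Sobolev order $\alpha\ge\alpha_0>0$, its infimum is asymptotic to an explicit constant divided by $\log_2(L/\alpha)$, as $L/\alpha\to\infty$. This holds for a class of even criteria that includes the entropy, the $L^{2p}$ criteria and the denoising criterion with a fixed threshold. It follows from a result on filters: in the same regime, the largest possible tap is $1-(2-\sqrt2+o(1))/\log_2(L/\alpha)$. Thus arbitrarily smooth orthonormal wavelets can have filters arbitrarily close to a unit impulse, but only at exponential length.

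## 1 Introduction

The best basis search of [CW1] repeatedly compares the cost of a node with that of its two children. With noisy data this comparison is random. In [KP1], Krim and Pesquet computed its limiting variance $\Delta\epsilon^2$ under white noise, in order to turn it into a significance test. Their formula depends on the taps of the filter, which raises the question of how far a good filter can reduce the fluctuations.

The variance vanishes only for a unit impulse, which is not a lowpass filter and generates no wavelet. For the Daubechies filters it is bounded away from zero, whatever their order and phase. One might expect smoothness to impose such a bound on every wavelet. In this paper we show that it does not, and we find what it does impose. With $\Lambda=\log_2(L/\alpha)\to\infty$ and $\alpha\ge\alpha_0>0$, the orthonormal wavelets with at most $L$ taps and Sobolev order $\alpha$ satisfy

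$$
\sup_h\max_k|h_k|=1-\frac{2-\sqrt2}{\Lambda}+O\Big(\frac{\log\Lambda}{\Lambda^2}\Big),\qquad 
\inf_h\Delta\epsilon^2\sim\frac{2(2-\sqrt2)J}{\Lambda},
$$

where $J$ depends only on the criterion and the noise level. For fixed $\alpha$, the leading term does not depend on $\alpha$: one hundredth of a derivative costs as much as a hundred derivatives. If only $N$ vanishing moments are required, the least variance has the much smaller order $N/L$.

The regularity of a wavelet was related to a transfer operator in [Ei1, Vi1], and to invariant measures of the doubling map in [CC1, PW1]. Zeros of the filter away from the Nyquist frequency were used in [Vo1, LZ1, Oj1] to increase the regularity at a given length. Approximation of quadrature mirror filters by finite ones was studied in [La1]. We know of no earlier determination of the largest tap, or of the least variance, under a regularity constraint.

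Our construction borrows from combinatorics on words. The smallest unavoidable sets of words of length $n$ have density about $1/n$ [My1, CHP], and traps of small measure for shifts were studied in [HS1]. We build our trap from the random orderings used for minimizers [SWA, RH⁺]; see [ZKM] for their relation to unavoidable sets. The trap must then be made compatible with the quadrature relation, and realized by a finite filter with almost no phase. Our lower bound extends the classical count of rotation classes to filters, which may attenuate orbits without cancelling them.

Section 2 fixes the notation. Section 3 proves the result on filters, and Section 4 derives its statistical consequences. Section 5 concludes, and two lemmas are proved in the appendices.

## 2 Preliminaries and Formulation

### 2.1 Filters and Regularity

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. A *filter with at most $L$ taps* is a real sequence $h$, supported on $L$ consecutive integers, with $\sum_l h_lh_{l-2k}=\delta_k$ and $\sum_kh_k=\sqrt2$. Put

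$$
m(x)=2^{-1/2}\sum_kh_ke(-kx),\qquad u=|m|^2,\qquad U_j(x)=\prod_{i=0}^{j-1}u(2^ix).
$$

Then $u(0)=1$ and $u(x)+u(x+\frac12)=1$. Since $0\le u\le1$ and $\deg u<L$, Bernstein's inequalities give

$$
|2u'(x)|\le2\pi L\quad(x\in\mathbb R),\qquad |u(z)|\le e^{2\pi L|\operatorname{Im}z|}\quad(z\in\mathbb C).\tag{1}
$$

The scaling function is the compactly supported function with $\hat\phi(\xi)=\prod_{i\ge1}m(\xi/2^i)$. We call $h$ *orthonormal* if the integer translates of $\phi$ are orthonormal. It has $N$ vanishing moments if $m$ vanishes to order at least $N$ at $\frac12$.

Let $\mathcal F(L,\alpha)$ be the set of orthonormal filters with at most $L$ taps for which $\phi\in H^\alpha(\mathbb R)$. We write

$$
d(h)=1-\max_k|h_k|,\qquad\kappa=2-\sqrt2 .
$$

Up to a shift and a sign, $h$ is at $\ell^2$ distance $\sqrt{2d(h)}$ from a unit impulse.

We use two facts from [Da1, Chapter 6]. First, a filter is orthonormal if $m$ has no zero in $[-\frac14,\frac14]$. Second, the truncated products

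$$
\hat\phi_l(\xi)=1_{\{|\xi|\le2^{l-1}\}}\prod_{i=1}^lm(\xi/2^i)\quad\text{satisfy}\quad\int|\hat\phi_l(\xi)|^2e(k\xi)\,d\xi=\delta_k .\tag{2}
$$

### 2.2 Criteria and Model

A node carries $K$ independent $\mathrm N(0,\sigma^2)$ coefficients, with $K$ even. Its children are computed with the periodized filters $h_k$ and $g_k=(-1)^kh_{1-k}$. For an additive criterion $\mathcal I$, let $\Delta\mathcal I$ be the cost of the node minus the costs of its children.

We assume that $f(x)=\mathcal I(\sigma x)$ is even and locally Lipschitz, that $f'$ has polynomial growth, and that $f$ is not a polynomial of degree at most two. Let $c_q$ be the coefficients of $f$ in the normalized Hermite basis. For $X\sim\mathrm N(0,1)$, put

$$
\bar\rho(r)=\sum_{q\ge4}c_q^2r^q,\qquad J=\sum_{q\ge4}qc_q^2=\mathbb E f'(X)^2-\big(\mathbb E Xf'(X)\big)^2\in(0,\infty).
$$

Only even $q$ contribute. By [KP1, Proposition 4.2 and Corollary 4.3] and Mehler's formula, for a fixed filter and $K\to\infty$,

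$$
\frac{\Delta\mathcal I}{\sqrt K}\Rightarrow\mathrm N(0,\Delta\epsilon^2),\qquad
\Delta\epsilon^2=2\Big(\bar\rho(1)-\sum_k\bar\rho(h_k)\Big).\tag{3}
$$

## 3 The Largest Tap of a Regular Filter

**Proposition 3.1** *Fix $\alpha_0>0$. There are constants $C$ and $\Lambda_0$, depending only on $\alpha_0$, such that for all $\alpha\ge\alpha_0$ and all $L$ with $\Lambda=\log_2(L/\alpha)\ge\Lambda_0$,*

$$
\Big|\inf_{h\in\mathcal F(L,\alpha)}d(h)-\frac\kappa\Lambda\Big|\le C\,\frac{\log\Lambda}{\Lambda^2}.
$$

*The upper bound is achieved by filters whose scaling function also has $\lceil\alpha\rceil$ continuous derivatives.*

The two bounds are proved in Sections 3.1 and 3.2. Constants $c$, $C$ and $O(\cdot)$ depend at most on $\alpha_0$. Constants $C_h$ may depend on the filter and the other parameters, but not on the number of iterations $j$ or on the frequency.

### 3.1 Lower Bound

Regularity forces the products $U_j$ to decay away from the origin.

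**Lemma 3.2** *Let $h\in\mathcal F(L,\alpha)$ and $\eta>0$. Then*

$$
\int_{\{x\in\mathbb T:\,\|x\|\ge\eta\}}2^jU_j(x)\,dx\le C_h4^{-\alpha j}.\tag{4}
$$

*If $\alpha\ge1$, then also $U_j(x)\le C_h4^{-\alpha j}$ whenever $\|x\|\ge\eta$.*

*Proof.* Orthonormality gives $\sum_k|\hat\phi(x+k)|^2=1$ almost everywhere. Hence

$$
U_j(x)=\sum_k|\hat\phi(2^j(x+k))|^2,\tag{5}
$$

and the integral in (4) is at most $\int_{|\xi|\ge2^j\eta}|\hat\phi|^2$. This proves (4).

Since $\phi$ has compact support, it is unchanged on multiplication by a smooth cutoff. So $\hat\phi$ is the convolution of itself with a Schwartz function, and Cauchy–Schwarz gives $|\hat\phi(\xi)|\le C_h(1+|\xi|)^{-\alpha}$. For $\alpha\ge1$, identity (5) therefore holds everywhere and yields the second claim. □

On the other hand, a large tap prevents $u$ from being small very often. Define $\omega(t)=2-\sqrt t-\sqrt{2-t}$ on $[0,1]$, and $\omega(t)=0$ on $[1,2]$. Since $|h_k|\le\int\sqrt{2u}$, pairing $x$ with $x+\frac12$ gives

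$$
d(h)\ge1-\int_{\mathbb T}\sqrt{2u}=\int_{\mathbb T}\omega(2u).\tag{6}
$$

The function $\omega$ is nonincreasing, and

$$
\omega(t)\ge\kappa-\sqrt t,\qquad\omega(t)\ge\tfrac14(1-t)^2\qquad(0\le t\le1).\tag{7}
$$

For $a\in\{0,1\}^n$, let $I_a$ be the closed dyadic interval with binary prefix $a$, and let $w(a)=\max_{I_a}2u$. For $\ell\ge n$, a word $y\in\{0,1\}^\ell$, read cyclically, has $\ell$ *windows* of length $n$. Call $y$ *good* if none of its windows is constant and

$$
\sum_{a\text{ window of }y}\omega(w(a))\le\kappa(1-1/n).
$$

The set of good words is invariant under rotation.

**Lemma 3.3** *Let $n$ be large, let $n\le\ell\le2n$, and suppose that*

$$
d(h)\le\frac\kappa\ell\Big(1-\frac3n\Big).\tag{8}
$$

*Then there are at least $2^\ell/n$ good words. Every window $a$ of a good word has $w(a)\ge\kappa^2/n^2$, and the average of $-\log w(a)$ over its windows is at most $Cn^{-1/2}\log n$.*

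*Proof.* By (6), the mean of $\omega(w(a))$ over all $a$ is at most $d(h)$. By Markov's inequality, a uniform word violates the condition on the sum with probability at most $(1-3/n)/(1-1/n)\le1-2/n$. It has a constant window with probability at most $2\ell2^{-n}\le1/n$. This gives the count.

The bound $w(a)\ge\kappa^2/n^2$ follows from the first inequality in (7). For $\kappa^2/n^2\le t\le1$, convexity and (7) give

$$
-\log t\le C(1-t)\log n\le2C\sqrt{\omega(t)}\,\log n .
$$

For $t>1$ the left side is negative. By Cauchy–Schwarz, the average of $\sqrt{\omega(w(a))}$ over the windows is at most $\sqrt{\kappa/\ell}$. □

*Proof of the lower bound in Proposition 3.1.* Let $h\in\mathcal F(L,\alpha)$, with $\Lambda$ large. We choose $n$ and $\ell$, both equal to $\Lambda+O(\log\Lambda)$, for which (8) is impossible. This proves the bound. Assume (8).

**Case 1: $\alpha\le\Lambda^2$.** Take

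$$
n=\lceil\log_2L+5\log_2\Lambda\rceil,\qquad s=\lceil\alpha_0^{-1}\log_2n\rceil,\qquad\ell=n+s .
$$

Then $L2^{-n}\le n^{-4}$. By (1) and Lemma 3.3,

$$
2u\ge(1-Cn^{-2})\,w(a)\quad\text{on }I_a\tag{9}
$$

for every window $a$ of a good word.

Let $Y$ be uniform on the good words, and let $H=\operatorname{Ent}(Y_n\mid Y_1,\dots,Y_{n-1})$, with entropy in bits. The chain rule and rotation invariance give

$$
\ell-\log_2n\le\operatorname{Ent}(Y)\le n+sH,
$$

so $H\ge1-\alpha_0$.

The two marginals of order $n-1$ of $(Y_1,\dots,Y_n)$ agree. Hence there is a stationary Markov chain $(Y_i')$ of order $n-1$ whose $n$-blocks have the law of $(Y_1,\dots,Y_n)$. Its first $j+n-1$ letters have entropy at least $jH$.

Choose $x$ uniformly in the dyadic interval with this random prefix. Then $\|x\|\ge2^{-n}$, because the first window is not constant. The density $p$ of $x$ satisfies $\mathbb E\log_2p(x)\le\alpha_0j+n$. By (9) and Lemma 3.3,

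$$
\mathbb E\log_2\big(2^jU_j(x)\big)\ge-Cjn^{-1/2}\log n .
$$

Jensen's inequality now gives

$$
\log_2\int_{\|x\|\ge2^{-n}}2^jU_j\ \ge\ \mathbb E\log_2\frac{2^jU_j(x)}{p(x)}\ \ge\ -j\big(\alpha_0+Cn^{-1/2}\log n\big)-n .
$$

Compare with (4) and let $j\to\infty$. We obtain $2\alpha\le\alpha_0+Cn^{-1/2}\log n$, which is false for large $\Lambda$.

**Case 2: $\alpha>\Lambda^2$.** Take

$$
n=\lceil\Lambda+2\log_2\Lambda\rceil,\qquad\ell=n+\lceil\log_2n\rceil+1 .
$$

There are more than $2^n$ good words, so two of them, $y\ne y'$, have the same first $n$ letters. Form the binary expansion of $x$ by concatenating independent blocks, each equal to $y$ or $y'$ with probability $\frac12$.

A string of $n$ consecutive digits that starts in a given block is a cyclic window of that block. In particular $\|x\|\ge2^{-n}$. Moreover, $x_i=2^ix\bmod1$ lies in one of at most two intervals $I_a$, depending on $i$, and both have $w(a)\ge\kappa^2/n^2$.

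Any $(k+1)\ell$ consecutive digits contain $k$ complete blocks. Thus $\mathbb P\{|x_i-t|\le2^{-(k+1)\ell}\}\le4\cdot2^{-k}$ for every real $t$, and

$$
\mathbb E\log^+\frac1{|x_i-t|}\le C\ell .\tag{10}
$$

We next bound $u$ from below on such an interval $I_a$. Let $x_a$ be a point of $I_a$ where $u$ is maximal. Put $r=2^{-n}$ and

$$
V=8\pi Lr+\log(2n^2/\kappa^2)\le C(\alpha/\Lambda^2+\log\Lambda).
$$

Then $u(x_a)\ge e^{-V}$, and (1) gives $|u|\le e^V$ on the disc $|z-x_a|\le4r$. By Jensen's formula, the disc $|z-x_a|<2r$ contains at most $2V/\log2$ zeros $z_k$ of $u$, counted with multiplicity.

Let $B$ be their Blaschke product for the latter disc. There $V-\log|u/B|$ is harmonic and nonnegative, and it is at most $2V$ at the center. By Harnack's inequality it is at most $6V$ on $I_a$. Each factor of $B$ has modulus at least $|t-z_k|/(3r)$ at $t\in I_a$. Since $3r\le1$,

$$
-\log u(t)\le5V+\sum_k\log^+\frac1{|t-\operatorname{Re}z_k|}\qquad(t\in I_a).
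$$

Together with (10), this gives $\mathbb E[-\log u(x_i)]\le CV\ell$ for every $i$. The second part of Lemma 3.2, with $j\to\infty$, yields

$$
\alpha\log4\le CV\ell\le C(\alpha/\Lambda+\Lambda\log\Lambda)\le C\alpha\,\frac{\log\Lambda}\Lambda .
$$

This is again false for large $\Lambda$. □

### 3.2 Construction

The filter will have $u\approx0$ on a small set $Z$, $u\approx1$ on $Z+\frac12$, and $u\approx\frac12$ elsewhere. The set $Z$ must intercept every orbit of the doubling map that starts in $\Omega=[\frac14,\frac34]$. Appendix A provides it.

**Lemma 3.4** *For every large integer $n$ there are a finite union of open arcs $Z\subset\mathbb T$, an integer $D\le Cn^5$ and a number $\gamma\in(0,1)$ with $\gamma^{-1}\le Cn^62^n$, such that, with $Z'=\{x:\operatorname{dist}(x,\mathbb T\setminus Z)\ge\gamma\}$:*

1. *$Z=-Z$, $\ Z\cap(Z+\frac12)=\emptyset$, and $|Z|\le1/n+Cn^{-2}\log n$;*
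2. *the points at distance less than $\gamma$ from $\partial Z$ have measure at most $n^{-2}$;*
3. *$Z'$ contains every $x$ with $\|x-\frac12\|\le\gamma$;*
4. *for every $x\in\Omega$ there is $0\le i<D$ with $2^ix\in Z'$.*

A large tap also requires control of the phase of $m$. Appendix B provides this. Write $v_Z=\frac12(1-1_Z+1_{Z+1/2})$.

**Lemma 3.5** *Let $v$ be a real even trigonometric polynomial of degree at most $q$, with $0\le v\le1$, $v(0)=1$ and $v(x)+v(x+\frac12)=1$. There is a filter $h$ with at most $Cq$ taps such that $cv^2\le u\le Cv^2$ and*

$$
d(h)\le\kappa|Z|+C\int_{\mathbb T}|v-v_Z|
$$

*for every measurable $Z$ disjoint from $Z+\frac12$. The constants are absolute.*

We obtain $v$ as follows. For an even integer $Q$, let

$$
b(x)=\Big(\frac{\sin\pi Qx}{Q\sin\pi x}\Big)^2 .
$$

As $s$ runs over the grid $G=Q^{-1}\mathbb Z/\mathbb Z$, the functions $b(x-s)$ sum to one, and

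$$
b(x-s)\le\frac{\sin^2\pi Qx}{4Q^2\|x-s\|^2}.\tag{11}
$$

For an integer $R\ge1$, let $P_R(t)=\mathbb P\{\mathrm{Bin}(2R-1,t)\ge R\}$. This polynomial increases on $[0,1]$, where it satisfies

$$
P_R(t)+P_R(1-t)=1,\qquad P_R(t)\le2t,\qquad P_R(t)\le(4t)^R .
$$

Given a symmetric set $Z\ni\frac12$ disjoint from $Z+\frac12$, put

$$
p(x)=\sum_{s\in G\cap Z}b(x-s),\qquad v(x)=\tfrac12\Big(1-P_R(p(x))+P_R(p(x+\tfrac12))\Big).\tag{12}
$$

Then $p$ is even, $p(\frac12)=1$, and $p(x)+p(x+\frac12)\le1$. So $v$ satisfies the hypotheses of Lemma 3.5 with $q=2RQ$. The properties of $P_R$ also give

$$
v\le P_R(1-p)\le\big(4(1-p)\big)^R,\qquad\int|v-v_Z|\le2\int|p-1_Z| .\tag{13}
$$

*Proof of the upper bound in Proposition 3.1.* Apply Lemma 3.4 with $n=\lfloor\Lambda-14\log_2\Lambda\rfloor$. Let $Q$ be the least even integer with $Q\gamma\ge n^2$, and put

$$
\beta=\alpha+2,\qquad T=2(D+\log_2Q),\qquad R=\lceil\beta T\rceil .
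$$

Define $v$ by (12), and take $h$ from Lemma 3.5. The number of taps is at most $CRQ\le C\beta n^{13}2^n\le CL/\Lambda$. This is at most $L$ for large $\Lambda$.

*The largest tap.* If $\operatorname{dist}(x,\partial Z)\ge\gamma$, then (11) gives

$$
|p(x)-1_Z(x)|\le\frac{\sin^2\pi Qx}{2}\sum_{i\ge0}\frac1{(Q\gamma+i)^2}\le n^{-2}\sin^2\pi Qx .\tag{14}
$$

By (13), Lemma 3.5 and properties 1 and 2 of Lemma 3.4,

$$
d(h)\le\kappa|Z|+Cn^{-2}\le\frac\kappa\Lambda+C\frac{\log\Lambda}{\Lambda^2}.
$$

*Decay of the products.* By (13), (14) and $u\le Cv^2$, for large $n$ and uniformly in $R$,

$$
u(x)\le\big(\tfrac14\sin^2\pi Qx\big)^R\qquad(x\in Z').\tag{15}
$$

We prove by induction on $j$ that

$$
U_j(x)\le4^{-\beta(j-D)}\qquad(x\in\Omega,\ j\ge0).\tag{16}
$$

This is trivial for $j\le D$. For $j>D$, choose $i<D$ with $2^ix\in Z'$. Let $t$ be the least integer in $(i,j]$ such that $2^tx\in\Omega$ or $t=j$. Since $U_j(x)=U_t(x)U_{j-t}(2^tx)$, it suffices to show that $U_t(x)\le4^{-\beta t}$.

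If $t\le T$, then $U_t(x)\le u(2^ix)\le4^{-R}\le4^{-\beta t}$.

If $t>T$, let $s\le i$ be the last index up to $i$ with $2^sx\in\Omega$. The points $2^{s+1}x,\dots,2^{t-1}x$ all have norm less than $\frac14$, so the norm doubles from each to the next. Consequently

$$
\|2^sx-\tfrac12\|<2^{-(t-s)-1}\le\frac{2^{-t/2}}{2Q},
$$

where we used $t-s\ge t-D\ge t/2+\log_2Q$. By property 3, $2^sx\in Z'$. Since $Q$ is even, (15) gives

$$
U_t(x)\le u(2^sx)\le(\pi^22^{-t}/16)^R\le2^{-Rt}\le4^{-\beta t}.
$$

This proves (16).

*Regularity and orthonormality.* If $\frac12<|\xi|\le2^{l-1}$, write $\xi=2^jx$ with $\frac14<|x|\le\frac12$ and $1\le j\le l$. Then $|\hat\phi_l(\xi)|^2\le U_j(x)$. Hence

$$
|\hat\phi_l(\xi)|\le C_h(1+|\xi|)^{-\alpha-2}
$$

for all $\xi$, uniformly in $l$. Dominated convergence in (2) shows that $h$ is orthonormal. The same bound holds for $\hat\phi$, so $\phi\in H^\alpha\cap C^{\lceil\alpha\rceil}$. □

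Note that the same trap gives band-limited examples. Let $v$ be the convolution of $v_Z$ with a smooth even probability density supported in $(-\gamma,\gamma)$, and let $m=\sin(\pi v/2)$. This infinite filter vanishes on $Z'$ and equals one near the origin. So $\hat\phi$ is smooth and compactly supported, and orthonormality follows from (2) as above. The central tap is $1-O(1/n)$.

### 3.3 Vanishing Moments Alone

The logarithm in Proposition 3.1 is due to smoothness, and not to the vanishing moments that smoothness requires.

**Proposition 3.6** *There are absolute constants $c,C>0$ such that, for $N\ge1$ and $L\ge CN$, the infimum of $d(h)$ over orthonormal filters with at most $L$ taps and $N$ vanishing moments lies between $cN/L$ and $CN/L$.*

*Proof.* On the disc $|z-\frac12|\le N/L$ we have $|u|\le e^{2\pi N}$ by (1), and $u$ has a zero of order at least $2N$ at the center. Schwarz's lemma gives $u(x)\le4^{-N}\le\frac14$ for $|x-\frac12|\le e^{-\pi}N/(2L)$. The lower bound follows from (6) and (7).

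For the upper bound, use (12) with $Z=\{\frac12\}$ and $R=N$. Then $p(x)=b(x-\frac12)$ has integral $1/Q$. Lemma 3.5 and (13) give a filter with at most $CNQ$ taps and $d(h)\le C/Q$. Near $\frac12$, (13) shows that $m$ vanishes to order at least $2N$. Finally, $v(x)=0$ forces $p(x)=1$, that is, $x=\frac12$. So $m$ has no other zero, and $h$ is orthonormal. Take $Q$ to be a small multiple of $L/N$. □

For comparison, a Daubechies filter of order $R$ has $u(x)=P_R(\cos^2\pi x)$. Since $P_R(t)\le t$ on $[0,\frac12]$, inequality (6) gives $d(h)\ge1-2\sqrt2/\pi$ for every order and every choice of phase.

## 4 Statistical Consequences

### 4.1 The Least Variance

**Proposition 4.1** *Fix a criterion and a noise level as in Section 2.2, and fix $\alpha_0>0$. As $L/\alpha\to\infty$, uniformly in $\alpha\ge\alpha_0$,*

$$
\inf_{h\in\mathcal F(L,\alpha)}\Delta\epsilon^2\sim\frac{2(2-\sqrt2)\,J}{\log_2(L/\alpha)} .
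$$

*Over the class of Proposition 3.6, the infimum is of exact order $N/L$.*

*Proof.* Let $d=d(h)$. For even $q\ge4$, the identity $\sum h_k^2=1$ gives

$$
(1-d)^q\le\sum_kh_k^q\le\min\{(1-d)^q+4d^2,\ 1-d\}.
$$

Insert this in (3). We obtain

$$
2\bar\rho(1)\,d\le\Delta\epsilon^2\le2Jd,\qquad\Delta\epsilon^2\ge2\big(\bar\rho(1)-\bar\rho(1-d)\big)-8\bar\rho(1)d^2 .\tag{17}
$$

The first pair of inequalities, with Proposition 3.6, proves the last assertion.

Let $d_*$ be the infimum of $d$ over $\mathcal F(L,\alpha)$, so that $d_*\sim\kappa/\Lambda$. By (17), $\inf\Delta\epsilon^2\le2Jd_*$. If $d\le\sqrt{d_*}$, the last inequality in (17) and $\bar\rho'(1^-)=J$ give $\Delta\epsilon^2\ge(2J-o(1))d_*$. If $d>\sqrt{d_*}$, then $\Delta\epsilon^2\ge2\bar\rho(1)\sqrt{d_*}$, which is of larger order. □

**Corollary 4.2** *Proposition 4.1 applies to the three criteria of [KP1], with the following constants:*

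- *for the entropy $\mathcal I(a)=a^2\log a^2$,*
$$J=(2\pi^2-16)\sigma^4;$$
- *for $\mathcal I(a)=a^{2p}$, with an integer $p\ge2$,*
$$J=4p^2\sigma^{4p}\big((4p-3)!!-((2p-1)!!)^2\big);$$
- *for $\mathcal I(a)=-\min(a^2/\sigma^2,\chi^2)$, with fixed $\chi>0$,*
$$J=4\nu(1-\nu),\qquad\nu=\mathbb E\,X^21_{\{|X|<\chi\}} .$$

*Proof.* The last two follow directly from the definition of $J$. For the entropy, adding a multiple of $x$ to $f'$ does not change $J$, so we may take $f'(x)=2\sigma^2x\log x^2$. Under the Gaussian law weighted by $x^2$, the variable $X^2$ is chi-square with three degrees of freedom. Its logarithm has variance $\pi^2/2-4$, and $J$ is $4\sigma^4$ times this variance. □

### 4.2 Power of the Test

A smaller variance would be of no use if the response to every signal decreased with it. For a constant signal, the response does not depend on the filter.

**Proposition 4.3** *Fix a filter and $\theta\in\mathbb R$. Add the constant $\sigma\lambda$, with $\lambda=\theta K^{-1/8}$, to each coefficient of the node. Then, as $K\to\infty$,*

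$$
\frac{\Delta\mathcal I}{\sqrt K\,\Delta\epsilon}\Rightarrow\mathrm N\Big(-\frac{c_4\theta^4}{\sqrt{24}\,\Delta\epsilon},\,1\Big).
$$

*Proof.* The coefficients of the two children have means $\sqrt2\sigma\lambda$ and $0$. Since $\mathbb Ef(\lambda+X)=\sum_qc_q\lambda^q/\sqrt{q!}$,

$$
\mathbb E\Delta\mathcal I=K\sum_{q\ge2}\frac{c_q\lambda^q}{\sqrt{q!}}\big(1-2^{q/2-1}\big)=-\frac{c_4\theta^4}{\sqrt{24}}\sqrt K+O(K^{1/4}).
$$

Each of the three costs is a sum of independent terms, and $\mathbb E(f(t+X)-f(X))^2\to0$ as $t\to0$. So the centered statistic differs from its value at $\lambda=0$ by a variable of variance $o(K)$. Now apply (3). □

When $c_4\ne0$, the efficacy of the test against these signals, measured by the squared limiting mean, is thus proportional to $1/\Delta\epsilon^2$. It is bounded over the Daubechies family. Its supremum over $\mathcal F(L,\alpha)$ grows like $\log(L/\alpha)$, and no faster.

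## 5 Conclusion

We have found the limit of what filter design can do for the noise variance of one best basis comparison. No degree of smoothness keeps this variance away from zero. However, a variance of order $\delta$ needs a length exponential in $1/\delta$ as soon as a fixed positive Sobolev order is required, while a length of order $N/\delta$ suffices for $N$ vanishing moments.

These statements concern a single split in Gaussian white noise, with $K\to\infty$ before the filter is optimized. The extremal filters are very long and have almost no frequency selectivity. They mark the boundary of what is possible and are not proposed for practical use.

## Appendices

### A A Small Trap for the Doubling Map

We prove Lemma 3.4. Put

$$
r=\lceil2\log_2n\rceil,\qquad k=2r,\qquad M=n+k-1 .
$$

A word of length $M$ contains $n$ successive blocks of length $k$. The density of a set of words is its probability under the uniform law.

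**An unavoidable set.** Order $\{0,1\}^k$ uniformly at random. Let $S\subset\{0,1\}^M$ consist of the words whose first block is minimal among their $n$ blocks, ties allowed.

In an infinite sequence, if the $M$-window at position $i$ is not in $S$, then a strictly smaller block starts within the next $n-1$ positions. There are only $2^k$ blocks. So some window starting at a position at most $n2^k$ belongs to $S$.

Two blocks of a uniform word coincide with probability $2^{-k}$, even if they overlap. A tie therefore has probability at most $\binom n22^{-k}\le n^{-2}/2$. A word without ties belongs to $S$ with probability $1/n$. Hence the expected density of $S$ is at most $1/n+n^{-2}$.

**Removing conflicts.** Let

$$
\Gamma=\{w\in\{0,1\}^{M-1}:0w\in S\text{ and }1w\in S\}.
$$

Except on a set of $w$ of density at most $n^{-2}$, the $n+1$ blocks involved are distinct. In that case $w\in\Gamma$ means that two specified blocks are the two smallest, which has probability $2/(n(n+1))$. So $\Gamma$ has expected density at most $3n^{-2}$.

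Let $\Phi\subset\{0,1\}^{M-1}$ consist of the words beginning with $0^r$, together with the first $M-1$ letters of $0^iw$, for $w\in\Gamma$ and $0\le i<r$. This set contains $\Gamma$. It is closed under the operation of prefixing a zero and deleting the last letter. Define

$$
\mathcal Z=\{1w:w\in\Phi\}\cup\{\varepsilon w\in S:\varepsilon\in\{0,1\},\ w\notin\Phi\}.
$$

For no $w$ do both $0w$ and $1w$ belong to $\mathcal Z$. The expected density of $\mathcal Z$ is at most $1/n+(3r+2)n^{-2}$. Fix an order for which the density satisfies this bound.

We claim that every infinite sequence $y$ with $y_1=1$ has a window in $\mathcal Z$ starting at a position at most $n2^k$. Take a window $y_iw\in S$ with $i\le n2^k$. If $w\notin\Phi$, it belongs to $\mathcal Z$. Otherwise, let $i'\le i$ be the last position up to $i$ with $y_{i'}=1$. By the closure property, the $M-1$ letters following position $i'$ form a word of $\Phi$. So the window at $i'$ belongs to $\mathcal Z$.

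**Transfer to the circle.** For a nondyadic $x$ with binary digits $x_i$, put $y_i=x_i+x_{i+1}\bmod2$. Under Lebesgue measure the $y_i$ are independent and uniform. Doubling $x$ shifts $y$. Replacing $x$ by $-x$ leaves $y$ unchanged, and adding $\frac12$ changes only $y_1$. Also, $y_1=1$ exactly when $x\in\Omega$.

The condition $y_1\cdots y_M\in\mathcal Z$ selects a family of dyadic intervals of length $2^{-M-1}$. Let $Z$ be the interior of the union of their closures. Property 1 follows. Put

$$
\eta=2^{-r-2},\qquad\gamma=\eta2^{-M-1},\qquad D=n2^k+M+1 .
$$

These numbers have the stated sizes. The boundary of $Z$ consists of multiples of $2^{-M-1}$, so its $\gamma$-neighborhood has measure at most $2\eta\le n^{-2}$. This is property 2.

All words beginning with $10^r$ belong to $\mathcal Z$. Hence $Z\supset\{\|x-\frac12\|<\eta\}$ and

$$
Z'\supset\{\|x-\tfrac12\|\le\eta/2\},\tag{18}
$$

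which gives property 3.

Finally, let $x\in\Omega$. By the claim, and by continuity at dyadic points, $2^{i_0}x\in\overline Z$ for some $0\le i_0<n2^k$. If this point is not in $Z'$, it is at distance less than $\gamma$ from a multiple of $2^{-M-1}$, and so $\|2^{i_0+M+1}x\|<\eta$.

Let $i_1$ be the first index with $\|2^{i_1}x\|<\eta$. Then $1\le i_1<D$. The point $2^{i_1-1}x$ is within $\eta/2$ of either $0$ or $\frac12$, and minimality excludes $0$. By (18) it belongs to $Z'$. This proves property 4. □

### B Spectral Factorization with Small Phase

We prove Lemma 3.5. For a function $B$ on $[0,1]$, write $\tilde B(t)=B(1-t)$. Let

$$
A(t)=t\big(2\sqrt2-1-(2\sqrt2-2)t\big).
$$

Then $t\le A(t)\le2t$ on $[0,1]$, $A(\frac12)=2^{-1/2}$ and $A(1)=1$.

We first find a real polynomial $W$ such that

$$
A^2W+\tilde A^2\tilde W=1,\qquad W>0\text{ on }[0,1],\qquad W(0)=W(\tfrac12)=W(1)=1 .\tag{19}
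$$

The polynomials $A$ and $\tilde A$ have no common zero. Bezout's identity, symmetrized, gives a polynomial $W_0$ satisfying the first equation. So does $W_0+\tilde A^2B$ whenever $\tilde B=-B$. The continuous function

$$
B_*=\frac{\tilde W_0-W_0}{A^2+\tilde A^2}
$$

satisfies $\tilde B_*=-B_*$ and gives the positive solution $1/(A^2+\tilde A^2)$. Approximate $B_*$ uniformly by a polynomial $B$ with $\tilde B=-B$ and $B(0)=B_*(0)$. For a close enough approximation, $W=W_0+\tilde A^2B$ is positive and $W(0)=1$. The values at $\frac12$ and $1$ follow from the first equation in (19). We fix this $W$ once and for all.

Now $W(v(x))$ is a strictly positive even trigonometric polynomial of degree at most $Cq$. By the Fejér–Riesz theorem it equals $|O(e(x))|^2$, where $O$ is a real polynomial of degree at most $Cq$, with no zero in the closed unit disc and with $O(0)>0$. It follows that $O(1)=1$. Define

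$$
m(x)=A(v(x))\,O(e(x)).
$$

This has real coefficients, $m(0)=1$, and $u=A(v)^2W(v)$. By (19), it is a filter with at most $Cq$ taps, and $cv^2\le u\le Cv^2$.

Since $\log O$ is analytic on the closed disc and real at the origin, the argument $\vartheta$ of $O(e(x))$ is the conjugate function of $\frac12\log W(v)$. The function $\log W$ is Lipschitz on $[0,1]$ and vanishes at the three values taken by $v_Z$. Hence

$$
\int\vartheta^2\le\frac14\int(\log W(v))^2\le C\int|v-v_Z| .
$$

The function $\sqrt2A\sqrt W$ is also Lipschitz on $[0,1]$, and it takes the values $0$, $1$, $\sqrt2$ at $0$, $\frac12$, $1$. Therefore

$$
h_0=\int\sqrt{2u}\,\cos\vartheta\ \ge\ \int\sqrt{2u}-\int\vartheta^2\ \ge\ 1-2|Z|+\sqrt2|Z|-C\int|v-v_Z| .
$$

Since $d(h)\le1-h_0$, the lemma follows. □
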